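\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Vs}{\mathcal V^\star}
\newcommand{\Dad}{\mathcal D^{\rm ad}}
\newcommand{\Din}{\mathcal D^{\rm in}}
\newcommand{\Ds}{\mathcal D^\star}
\newcommand{\Gap}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\bmin}{\underline\beta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}

\title{The value of waiting in vaccine allocation\\ for a finite age-structured SIR population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

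\begin{abstract}
Almeida, Ducasse and Paparelli proved that, in a deterministic age-structured SIR model, nothing is gained by holding back a limited stock of vaccine. We study how far this extends to the Markov epidemic on $N$ individuals, where a planner who waits can observe the outbreak.

Suppose that the rates are bounded and that, however the doses are placed, the disease can reach every susceptible in at most $m$ steps of macroscopic strength. We show that waiting saves in expectation at most
$C\min\{1/\bmin,\,N^{(m-1)/(2m-1)}\}$
lives, where $\bmin$ is the smallest transmission rate. For each $m\ge2$ we construct populations that attain this order. The worst-case gain is thus bounded but nonzero for a fixed $\bmin>0$, and it is of order $N^{1/3},N^{2/5},\dots$ when rates may vanish.

We also treat $n$ initial cases, with rates bounded above and below and a stock uniformly too small for herd immunity. The gain is then at most $C(1+Ne^{-cn})$, and an example shows that order $\log N$ cases are needed to keep it bounded.
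\end{abstract}

\section{Introduction}

\subsection{The SIR model with vaccination in a finite population}

The SIR model goes back to Kermack and McKendrick \cite{KM}. Almeida, Ducasse and Paparelli \cite{ADP} recently considered its age-structured version
\begin{equation}\label{syst}
\begin{cases}
\partial_tS(t,x)=-S(t,x)\int\beta(x,y)I(t,y)\,dy-\nu(t,x),\\
\partial_tI(t,x)=S(t,x)\int\beta(x,y)I(t,y)\,dy-\mu(x)I(t,x),
\end{cases}
\end{equation}
where $\nu$ is a vaccination rate, the number of doses is limited, and every infection counts as a death. For continuous data with $\beta,\mu,S_0>0$ and $I_0\not\equiv0$, they proved that optimizing over all schedules gives the same value as optimizing over allocations made at time $0$ \cite[Theorem 3]{ADP}. They expect this to fail for some variants of the model \cite[Remark 1.2]{ADP}.

The variant studied here is the one that \eqref{syst} is meant to approximate, namely the same epidemic among finitely many individuals. In a finite population there is a reason to wait, since the first random infections indicate where the doses will be most useful. We want to know how many lives this information is worth.

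Let $\X$ be a set of at most $N$ individuals. An infectious individual $y$ infects a susceptible individual $x$ at rate $\beta(x,y)/N$, and is removed at rate $\mu(y)$. These events are driven by independent Poisson clocks. An \emph{age class} is a set of individuals with identical rates, and each individual may form a class alone. The vectors $S_t,I_t,V_t\in\{0,1\}^\X$ indicate who is susceptible, infectious and vaccinated at time $t$. The vector $Z_t$ indicates who was infected during $(0,t]$. The symbols $S_0,I_0$ denote the deterministic state before any vaccination. We assume $S_0+I_0=1$ and write $n=\|I_0\|_1\ge1$.

There are $K\in\mathbb N$ doses. As in \cite{ADP}, a dose is given to a susceptible individual and protects perfectly. A \emph{strategy} is a family of stopping times $(\tau_x)_{x\in\X}$, at most $K$ of which are finite. If $\tau_x<\infty$, then $x$ must be susceptible at time $\tau_x$ and is vaccinated at that time. When a clock rings at the same instant, the clock acts first. The strategy is \emph{initial} if each $\tau_x$ is deterministic and equal to $0$ or $\infty$.

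\subsection{The deterministic model}

Products, exponentials and inequalities of vectors are understood coordinatewise, and $\la f,g\ra=\sum_xf(x)g(x)$. Define the matrix
\[
A(x,y)=\frac{\beta(x,y)}{N\mu(y)}.
\]
For vectors $s,i\ge0$ with $s+i\le1$, let $U$ be the largest nonnegative solution of the first equation below, and define $w$ by the second:
\begin{equation}\label{final}
U=A\big(i+s(1-e^{-U})\big),\qquad w(s,i)=\la s,1-e^{-U}\ra .
\end{equation}
This is the final size relation of \eqref{syst} with $\nu=0$, when each individual is replaced by an age interval of length $1/N$. Under our hypotheses, $U$ is the total exposure and $w(s,i)$ is the number of new infections in the deterministic epidemic started from $(s,i)$.

The results closest to ours are the theorem of \cite{ADP} and that of Penn and Donnelly \cite{PD}, who proved that vaccinating at maximal effort is optimal in a deterministic multi-group model. Optimal immunization of a homogeneous stochastic epidemic was studied by Abakuks \cite{Ab}. For two small populations, the stochastic and deterministic optima were compared numerically in \cite{Yuan,NC}, with vaccination at a prescribed time.

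Our question is also related to the convergence problem in mean field control. For the total cost of $N$ agents, Cecchin \cite{Ce} obtained an error $O(\sqrt N)$ on finite state spaces. Daudin, Delarue and Jackson \cite{DDJ} obtained the same order for diffusions, with an example that attains it. The error improves to $O(1)$ where the limiting optimizer is unique and stable \cite{CJMS}, and for smooth uncontrolled models \cite{Ga}. These theorems do not cover impulsive controls over an infinite horizon. Moreover, we cannot assume uniqueness, since waiting pays in our examples because two allocations are tied.

\subsection{Optimizing the vaccination strategy}

We compare three problems.

\medskip
\noindent{\bf The Adaptive Vaccination Problem.} This is the counterpart of the Optimal Vaccination Problem of \cite{ADP}:
\[
\boxed{\ \Dad=\inf\big\{\E\|Z_\infty\|_1\ :\ \text{all strategies}\big\}.\ }
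\]
{\bf The Initial Vaccination Problem.} Here the doses are placed before anything is observed:
\[
\boxed{\ \Din=\min\big\{\E\|Z_\infty\|_1\ :\ \text{initial strategies}\big\}.\ }
\]
{\bf The deterministic problem.} This is the static problem of \cite{ADP}, for step-function data:
\[
\boxed{\ \Ds=\min_{v\in\Vs}w(S_0-v,I_0),\qquad \Vs=\{v:\ 0\le v\le S_0,\ \|v\|_1\le K\}.\ }
\]
The \emph{value of waiting} is
\[
\Gap=\Din-\Dad\ge0 .
\]
It is a number of individuals, not a fraction of the population. The exact analogue of \cite[Theorem 3]{ADP} would be $\Gap=0$.

\subsection{Hypotheses and main results}

Fix $\kappa\in(0,1)$. Let $X_0$ be the set of initially infectious individuals and let $\bmin=\min\beta$. We always assume A.1, together with either A.2 or A.3.

\paragraph{Assumptions.}
\begin{itemize}
\item[\bf A.1] $0\le\beta\le1/\kappa$ and $\kappa\le\mu\le1/\kappa$.
\item[\bf A.2] (Depth $m$.) The initial susceptibles can be split into sets $X_1,\dots,X_m$ such that
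\[
\frac1N\sum_{y\in X_{j-1}}\beta(x,y)(1-v(y))\ge\kappa\qquad\text{for all }1\le j\le m,\ x\in X_j,\ v\in\Vs .
\]
\item[\bf A.3] (Scarce vaccine.) We have $\beta\ge\kappa$, and for every $v\in\Vs$ the spectral radius of $A\diag(S_0-v)$ is at least $1+\kappa$.
\end{itemize}
The setting of \cite{ADP} corresponds to a kernel bounded below and a positive fraction of initial cases, so that A.2 holds with $m=1$. Larger $m$ allows the disease to pass through intermediate age classes. Assumption A.3 allows $n$ to be small. We set
\[
\omega=\min\Big\{\frac1{\bmin},\ N^{\frac{m-1}{2m-1}}\Big\},\qquad\text{with }1/0=+\infty .
\]

The first result limits what any strategy can gain.

\begin{thrm}\label{upper}
Assume A.1.
\begin{itemize}
\item[(i)] Under A.2, there is $C$, depending only on $\kappa$ and $m$, such that
\[
|\Din-\Ds|\le C\qquad\text{and}\qquad \Gap\le C\omega .
\]
\item[(ii)] Under A.3, there are $c,C>0$, depending only on $\kappa$, such that
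\[
\Ds-C(1+Ne^{-cn})\le\Dad\le\Din\le\Ds+C .
\]
\end{itemize}
\end{thrm}

In the setting of \cite{ADP}, observing the epidemic is therefore worth a bounded number of lives, however large the population. The constants do not depend on the number of age classes. No continuity of $\beta$ and no uniqueness of the optimal allocation are required.

The next two results show that these bounds cannot be improved, apart from the constants.

\begin{thrm}\label{lower}
For each $m\ge2$ there are $\kappa,c,C>0$ with the following property. For every $\bmin\in[0,1/20]$ and every multiple $N\ge C$ of $6m-3$, there are a population with $2m+1$ age classes and smallest rate $\bmin$, and a stock $K$, that satisfy A.1 and A.2 and for which
\[
\Gap\ge c\,\omega-C .
\]
\end{thrm}

For $\bmin=0$ and $m=2,3,4,\dots$, this gives the exponents $\frac13,\frac25,\frac37,\dots$. For a small fixed $\bmin>0$, it gives a positive kernel such that $\Gap\ge c/\bmin-C$ for all large $N$. Thus $\Gap$ need not tend to zero for positive kernels, and no constant bounds it for all of them.

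\begin{thrm}\label{seeds}
There are $\kappa,c,C>0$ and fixed positive rates on five age classes with the following property. For every multiple $N\ge C$ of $9$ and every $1\le n\le c\log N$, there are a population with these rates and $n$ initial cases, and a stock $K$, that satisfy A.1 and A.3 and for which
\[
\Gap\ge cNe^{-Cn}.
\]
\end{thrm}

The deterministic equivalence holds however small $I_0$ is. By contrast, under A.3 the number of initial cases that guarantees a bounded gap is of order exactly $\log N$. With a fixed number of cases, waiting can save a positive fraction of the population.

\begin{rmrk}
Here is a heuristic explanation of $\omega$. By a small time $t$, about $Nt$ events have occurred. Their fluctuations can separate two tied allocations by $\sqrt{Nt}$ lives. Meanwhile, about $N(\bmin t+t^m)$ of the intended recipients have been infected. The largest difference between these two quantities is of order $\omega$.

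To prove the upper bound we must allow a planner who releases the doses one at a time and chooses among exponentially many allocations. We add martingale terms to the final size relation of \cite{ADP}. We then compare, dose by dose, the noise observed before the dose is given with the exposure that its recipient has accumulated.
\end{rmrk}

\begin{rmrk}
Sharpness is meant in the worst case over the populations satisfying the hypotheses. We do not determine the best constants. We also do not treat few initial cases combined with a stock near or above the herd immunity threshold.
\end{rmrk}

\section{Proofs of the results}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$, and on $m$ under A.2. We may assume that $N$ is large and that $S_0\ne0$.

The rows $\beta(x,\cdot)$ with $x\in X_0$ affect neither the three values nor the validity of A.2 and A.3. We replace each of them by the row of a fixed susceptible individual, taken in $X_1$ under A.2. This does not decrease $\bmin$, and it lets us state lower bounds for exposures on all of $\X$.

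\subsection{The deterministic final size}

The map $F(W)=A(i+s(1-e^{-W}))$ is nondecreasing and bounded above by $\kappa^{-2}$. By iteration, every nonnegative \emph{subsolution} $W\le F(W)$ satisfies $W\le U$. We call a family of pairs $(s,i)$ \emph{regular} if $U\ge c$ throughout the family.

\begin{lem}\label{regular}
Under A.2 or A.3, the pairs $(S_0-v,I_0)$ with $v\in\Vs$ are regular.
\end{lem}

\begin{proof}
Under A.2 we have $U\ge\kappa^2$ on $X_0\cup X_1$. If $j\ge2$ and $U\ge c$ on $X_{j-1}$, then $U\ge\kappa^2(1-e^{-c})$ on $X_j$.

Under A.3, let $\varphi$ be a Perron vector of $A\diag(S_0-v)$ with maximum $1$. The entries of $NA$ lie in $[\kappa^2,\kappa^{-2}]$, so $\varphi\ge\kappa^4$. Since $1-e^{-u}\ge u/(1+u)$, the vector $\kappa\varphi$ is a subsolution.
\end{proof}

The next lemma is a quantitative form of the stability of the final state used in \cite{ADP}. It rests on the classical concavity argument of \cite{Kr}.

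\begin{lem}\label{stable}
For regular pairs and $0\le\theta\le1$,
\begin{equation}\label{concave}
F(\theta U)\ge\big(\theta+c\theta(1-\theta)\big)U,\qquad A(se^{-U}U)\le(1-c)U .
\end{equation}
Moreover, $U$ is the only fixed point of $F$ with positive entries.
\end{lem}

\begin{proof}
The function $\theta\mapsto(1-e^{-\theta U(x)})/(1-e^{-U(x)})$ equals $0$ at $0$ and $1$ at $1$, and its second derivative is at most $-2c$ on $[0,1]$. It is thus at least $\theta+c\theta(1-\theta)$, which is at most $1$. This gives the first inequality. That inequality is an equality at $\theta=1$, and comparing derivatives there gives the second.

If $U'\ne U$ were another positive fixed point, then $\theta=\min U'/U$ would lie in $(0,1)$. We would get $U'\ge F(\theta U)>\theta U$ in every coordinate, which is impossible.
\end{proof}

Call a diagonal matrix $D$ with entries in $[0,C]$ \emph{stable} if $AD\phi\le(1-c)\phi$ for some vector $c\le\phi\le C$. Each column of $A$ is then at most $C\phi/N$. Hence $Q=\sum_{j\ge0}(AD)^jA$ satisfies
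\begin{equation}\label{resolvent}
0\le Q(x,y)\le\frac CN,\qquad(\Id-AD)^{-1}=\Id+QD,\qquad(\Id-A^TD)^{-1}=\Id+Q^TD .
\end{equation}

\begin{lem}\label{deriv}
Suppose that $U=A(b-ae^{-U})$ with $U\ge0$, and that $D=\diag(ae^{-U})$ is stable. Then $U$ extends to a smooth solution for parameters near $(a,b)$. The vectors
\[
q=Q^T(ae^{-U}),\qquad p=(1+q)e^{-U}
\]
have entries in $[0,C]$ and satisfy $q=A^T(ap)$. Furthermore,
\begin{equation}\label{diff}
d\la a,e^{-U}\ra=\la p,da\ra-\la q,db\ra,\qquad
\|dU\|_\infty+\|dq\|_\infty\le\frac CN\big(\|da\|_1+\|db\|_1\big).
\end{equation}
\end{lem}

\begin{proof}
The implicit function theorem applies by \eqref{resolvent}, and gives $dU=Q(db-e^{-U}da)$. This yields the first formula in \eqref{diff} and the bound on $dU$. The identity $Q^T=A^T+A^TDQ^T$ gives $q=A^TD(1+q)=A^T(ap)$. Differentiating it, we find $dq=Q^T(dD)(1+q)$. We conclude by observing that $\|d(ae^{-U})\|_1\le\|da\|_1+CN\|dU\|_\infty$.
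\end{proof}

Take $a=s$ and $b=s+i$. Lemmas \ref{stable} and \ref{deriv} show that, on regular pairs,
\begin{equation}\label{gradw}
\nabla_sw=1+q-p=(1+q)(1-e^{-U}),\qquad\nabla_iw=q,
\end{equation}
and that all second partial derivatives of $w$ are $O(1/N)$.

For a state $(s,i)$ with entries in $\{0,1\}$, let $\widehat w(s,i)$ be the expected number of future infections without further vaccination. The first inequality below is of a known type \cite{KN,WBS}. The second uses pipage rounding \cite{AS}.

\begin{prop}\label{jensen}
We have $\widehat w\le w$. Under A.2 or A.3, we have $\Din\le\Ds+C$.
\end{prop}

\begin{proof}
Give each $y$ an independent exponential period $T_y$ of mean $1/\mu(y)$. Given these periods, draw each arrow $y\to x$ independently with probability $1-e^{-\beta(x,y)T_y/N}$. The individuals who are ever infectious are those reached from $i$ by paths through $s$. Let $P(y)$ be the probability that $y$ is one of them.

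Fix a susceptible $x$, and let $\mathcal R$ be the set reached when $x$ is deleted. The event $\{y\in\mathcal R\}$ is independent of $T_y$ and has probability at most $P(y)$. By Jensen's inequality,
\[
1-P(x)=\E\exp\Big(-\frac1N\sum_{y\in\mathcal R}\beta(x,y)T_y\Big)\ge e^{-(AP)(x)} .
\]
Hence $AP$ is a subsolution, so $AP\le U$ and $\widehat w\le w$.

Now start from a minimizer $v\in\Vs$. As long as two coordinates are not integers, transfer mass between them, in a direction in which the derivative of $w(S_0-v,I_0)$ is nonpositive, until one of them becomes an integer. There are at most $N$ transfers, and each costs at most $C/N$. If a fractional coordinate remains, round it down at cost at most $C$. The result is an initial strategy, and we apply $\widehat w\le w$.
\end{proof}

\subsection{Long-time behavior of the stochastic epidemic}

Fix a strategy. The exposure, and a normalized total time spent infectious, are
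\[
\Lambda_t=A\Big(\mu\int_0^tI_u\,du\Big),\qquad\Theta_t=\frac1N\int_0^t\|I_u\|_1\,du .
\]
Let $R_t=I_0+Z_t-I_t$ indicate the removed individuals, and define
\[
\xi_t=\int_0^te^{\Lambda_u}(S_u\,d\Lambda_u-dZ_u),\qquad
\eta_t=\mu\int_0^tI_u\,du-R_t,\qquad
\delta_t(x)=V_t(x)\big(e^{\Lambda_{\tau_x}(x)}-1\big).
\]
The processes $\xi,\eta$ are local martingales, and $\delta\ge0$ records the cost of delay. From $d(Se^\Lambda)=e^\Lambda(S\,d\Lambda-dZ-dV)$ and $\Lambda_t=A(R_t+\eta_t)$ we obtain
\begin{equation}\label{identity}
S_0-V_t+\xi_t=S_te^{\Lambda_t}+\delta_t,\qquad
\Lambda_\infty=A(1-V_\infty+\eta_\infty-S_\infty).
\end{equation}
The values at infinity exist because all these processes are eventually constant, almost surely.

For $\theta>0$, let $\sigma_\theta$ be the first time at which $\Theta_t=\min\{\theta,2/\kappa\}$, and put $\sigma=\sigma_{2/\kappa}$. These times may be infinite. For $t\le\sigma$ we have $\Lambda_t\le2/\kappa^2$, and so
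\begin{equation}\label{abound}
0\le S_0-V_t+\xi_t\le e^{2/\kappa^2}.
\end{equation}

\subsubsection{The size of the noise}

We shall test $\xi$ and $\eta$ against functions that depend on the strategy. To control all of them at once, we use the standard tensor expansion of the exponential kernel. Put $k=NA$ and
\[
\psi(y)=\Big(1,\frac{k(y,\cdot)}{\sqrt N},\frac{k(\cdot,y)}{\sqrt N}\Big),\qquad
\Phi(y)=\bigoplus_{j\ge0}\frac{\psi(y)^{\otimes(j+1)}}{\sqrt{j!}} .
\]
Then $\Phi(y)$ lies in a Hilbert space, and $\|\Phi(y)\|^2=\|\psi(y)\|^2e^{\|\psi(y)\|^2}\le C$. For vectors $\xi,\eta$, define the seminorms
\[
e(x)=\frac1N\sum_g\Big(\Big\|\sum_yg(y)\xi(y)\Phi(y)\Big\|+\Big\|\sum_yg(y)\eta(y)\Phi(y)\Big\|\Big),\qquad
\EE(x)=e(x)+\frac1N\sum_ye(y),
\]
where $g$ runs over the four functions $1$, $\beta(x,\cdot)$, $k(x,\cdot)$ and $k(\cdot,x)$. For every $x$,
\begin{equation}\label{average}
\frac1N\sum_y\EE(y)\le2\EE(x),\qquad|\la1,\eta\ra|\le N\EE(x).
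\end{equation}
Write $\EE_t(x)$ for the supremum of $\EE(x)$ along the path $(\xi_u,\eta_u)_{u\le t}$.

\begin{lem}\label{noise}
Let $f=e^{-Af_1}(f_0+Af_2+A^Tf_3)$, where the scalar $f_0$ and the entries of $f_1,f_2,f_3$ are bounded by a constant. For each of the four functions $g$,
\begin{equation}\label{test}
|\la gf,\xi\ra|+|\la gf,\eta\ra|\le CN\EE(x).
\end{equation}
Moreover, for $\theta\ge1/N$,
\begin{equation}\label{moment}
\E\big[\EE_{\sigma_\theta}(x)^4\big]\le C(\theta/N)^2 .
\end{equation}
\end{lem}

\begin{proof}
Put $u=(0,-f_1/\sqrt N,0)$ and $u'=(f_0,f_2/\sqrt N,f_3/\sqrt N)$. Then $f(y)$ is the scalar product of $\Phi(y)$ with $\bigoplus_ju^{\otimes j}\otimes u'/\sqrt{j!}$. This vector has bounded norm, so \eqref{test} follows from the Cauchy--Schwarz inequality.

Let $J$ be the number of infections and removals up to time $\sigma_\theta$. These events occur at rate at most $C\|I_t\|_1$, so the compensator of $J$ is at most $CN\theta$. Thus $\E J^2\le C(N\theta+(N\theta)^2)\le C(N\theta)^2$.

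Each sum inside a norm in the definition of $e(x)$, stopped at $\sigma_\theta$, is a Hilbert-valued martingale $L$ of finite variation with bounded jumps. Its quadratic variation therefore satisfies $[L]_\infty\le CJ$. The Burkholder--Davis--Gundy inequality states that $\E\sup_t\|L_t\|^4\le C\,\E[L]_\infty^2$ for every c\`adl\`ag Hilbert-valued local martingale starting at $0$, with a universal constant \cite{MR}. Together with Minkowski's inequality, this gives \eqref{moment}.
\end{proof}

Let $\e_0\in(0,1)$ be a small constant, to be fixed in Proposition \ref{Psi}, and set
\[
\rho=\inf\{t:\ \max_x\EE_t(x)\ge\e_0\}.
\]
If $\sigma<\infty$, then $\la1,\eta_\sigma\ra\ge\kappa N\Theta_\sigma-N=N$. Hence $\rho\le\sigma$ by \eqref{average}. Up to time $\sigma$ the jumps of $\EE_t$ are $O(1/N)$, so $\EE_\rho\le2\e_0$ for large $N$. A union bound in \eqref{moment} gives
\begin{equation}\label{exit}
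\PP(\rho<\infty)\le C\e_0^{-4}/N .
\end{equation}

\subsubsection{Lower bounds on the exposure}

We always have $\Lambda_t\ge\bmin\,\Theta_t$. The next estimate remains useful when $\bmin=0$.

\begin{lem}\label{exposure}
Under A.2, we have $\Lambda_t(x)\ge c\min\{t,1\}^m-C\EE_t(x)$ for all $t$ and $x$. In particular, $\Lambda_t(x)\ge c\,\Theta_t^m-C\EE_t(x)$ for $t\le\sigma$.
\end{lem}

\begin{proof}
By monotonicity we may assume $t\le1$, so that $\mu\int_0^tI_u\,du$ and $\Lambda_t$ are at most $1/\kappa$. We have $I_t=I_0+Z_t+\eta_t-\mu\int_0^tI_u\,du$, while \eqref{identity} gives
\[
Z_t\ge(S_0-V_t)(1-e^{-\Lambda_t})-\xi_te^{-\Lambda_t}.
\]
Since $\dot\Lambda_t(x)=\la\beta(x,\cdot),I_t\ra/N$, estimate \eqref{test} yields
\[
\dot\Lambda_t(x)+\frac{\Lambda_t(x)}\kappa\ge\frac1N\big\la\beta(x,\cdot),\,I_0+c(S_0-V_t)\Lambda_t\big\ra-C\EE_t(x).
\]
For $x\in X_0\cup X_1$, the right-hand side is at least $\kappa-C\EE_t(x)$. As $\EE_t$ is nondecreasing, integration gives $\Lambda_t(x)\ge ct-C\EE_t(x)$.

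Suppose that $\Lambda_t\ge ct^{j-1}-C\EE_t$ on $X_{j-1}$, with $j\ge2$. For $x\in X_j$, assumption A.2 with $v=V_t$, together with \eqref{average}, bounds the right-hand side below by $ct^{j-1}-C\EE_t(x)$. Integrating completes the induction. The last assertion follows from $\Theta_t\le(2/\kappa)\min\{t,1\}$ for $t\le\sigma$.
\end{proof}

\begin{lem}\label{good}
There is $c_1>0$ such that, for every sufficiently small $\e_0$, the event
\[
\Omega_0=\{\rho=\infty\text{ and }\Lambda_\infty\ge c_1\}
\]
satisfies $\PP(\Omega_0^c)\le C\e_0^{-4}/N$ under A.2, and $\PP(\Omega_0^c)\le C\e_0^{-4}/N+Ce^{-cn}$ under A.3.
\end{lem}

\begin{proof}
Under A.2, combine \eqref{exit} with Lemma \ref{exposure} at $t=1$.

Assume A.3 and put $h=\lfloor\kappa^7N/4\rfloor$. Let $T$ be the first time at which $\|Z_t\|_1=h$. For $l\ge0$, let $t_l$ be the first time at which $\|V_t\|_1\ge lh$. At most $C$ of the times $t_l$ are finite.

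If $t_l<T$, let $\phi$ be the Perron vector of $A^T\diag(S_0-V_{t_l})$ with maximum $1$, so that $\phi\ge\kappa^4$. On $[t_l,t_{l+1}\wedge T)$, the vector $S_t$ differs from $S_0-V_{t_l}$ in at most $2h$ coordinates. Therefore $A^T(S_t\phi)\ge(1+\kappa/2)\phi$. The drift of $e^{-\theta\la\phi,I_t\ra}$, divided by this same quantity, is
\[
\sum_yI_t(y)\mu(y)\Big(e^{\theta\phi(y)}-1-A^T\big(S_t(1-e^{-\theta\phi})\big)(y)\Big).
\]
It is nonpositive for a small constant $\theta>0$. By the maximal inequality for supermartingales, $\la\phi,I_t\ra$ stays above half of its starting value on $[t_l,t_{l+1}\wedge T]$, except with conditional probability at most $\exp(-c\|I_{t_l}\|_1)$. When it does, $\|I_t\|_1\ge\kappa^4\|I_{t_l}\|_1/2$ on that interval.

There are boundedly many intervals. So, with probability at least $1-Ce^{-cn}$, we have $\|I_t\|_1\ge cn$ for all $t<T$. This forces $T<\infty$, because the epidemic ends. If in addition $\rho=\infty$, then
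\[
N\Theta_\infty/\kappa\ge\la1,R_\infty+\eta_\infty\ra\ge h-\e_0N .
\]
We conclude with $\Lambda_\infty\ge\kappa\Theta_\infty$ and \eqref{exit}.
\end{proof}

\subsection{The optimization problem}

\subsubsection{The perturbed final size relation}

Let $\mathcal O$ be the convex set of triples $(v,\xi,\eta)$ such that
\[
v\in\Vs,\qquad0\le S_0-v+\xi\le e^{2/\kappa^2},\qquad\max_x\EE(x)\le2\e_0 .
\]
For such a triple, put
\[
s=S_0-v,\qquad a=s+\xi,\qquad b=1-v+\eta,\qquad G(W)=A(b-ae^{-W}).
\]

\begin{prop}\label{Psi}
Assume A.2 or A.3. If $\e_0$ is a small enough constant, there is a function $\Psi$ on $\mathcal O$, locally the restriction of a smooth function, with the following properties.
\begin{itemize}
\item[(a)] $\Psi(v,0,0)=w(S_0-v,I_0)$. The function $\Psi$ is $O(N)$, its first partial derivatives are $O(1)$, and its second partial derivatives are $O(1/N)$.
\item[(b)] $|\partial_{v(x)}\Psi(v,\xi,\eta)-\partial_{v(x)}\Psi(v,0,0)|\le C\EE(x)$ for every $x$.
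\item[(c)] If a vector $\Lambda\ge c_1$ satisfies $\Lambda\ge G(\Lambda)$, then $\|s\|_1-\la a,e^{-\Lambda}\ra\ge\Psi(v,\xi,\eta)$.
\end{itemize}
\end{prop}

\begin{proof}
Let $F$, $U^0$ and $q^0$ be the map and the vectors associated with the regular pair $(s,I_0)$. Note that $U^0$ and $q^0$ are the images of bounded vectors under $A$ and $A^T$ respectively.

\medskip
\emph{Step 1. Construction of $\Psi$.} We have $G(W)=F(W)+A(\eta-\xi e^{-W})$. By \eqref{test} and \eqref{concave},
\begin{equation}\label{residual}
|G(\theta U^0)-F(\theta U^0)|\le C\EE\quad(0\le\theta\le1),\qquad
A(ae^{-U^0}U^0)\le(1-c)U^0+C\EE .
\end{equation}
Choose a small constant $r>0$, and then $\e_0$ small. For all $W$ in the box $\mathcal B=\{|W-U^0|\le rU^0\}$ we then have
\begin{equation}\label{box}
A(ae^{-W}U^0)\le(1-c/2)U^0 .
\end{equation}
Since $a\ge0$, the map $G$ is a contraction on $\mathcal B$ for the norm $\|W/U^0\|_\infty$. It moves the center by at most $C\e_0$. For $\e_0$ small, $G$ thus maps $\mathcal B$ into itself and has a unique fixed point $U$ there, which is interior. Define
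\[
\Psi(v,\xi,\eta)=\|s\|_1-\la a,e^{-U}\ra .
\]
By \eqref{box}, the matrix $D=\diag(ae^{-U})$ is stable. Lemma \ref{deriv} gives (a), as well as the formula $\nabla_v\Psi=-(1+q)(1-e^{-U})$.

\medskip
\emph{Step 2. Proof of (b).} By the mean value theorem and \eqref{box}, there is a stable diagonal matrix $D'$ such that
\[
(\Id-AD')(U-U^0)=G(U^0)-U^0 .
\]
Estimates \eqref{resolvent}, \eqref{residual} and \eqref{average} give $|U-U^0|\le C\EE$. Next, subtracting the equations for $q$ and $q^0$,
\[
(\Id-A^TD)(q-q^0)=A^T\big(a(e^{-U}-e^{-U^0})(1+q^0)\big)+A^T\big(\xi e^{-U^0}(1+q^0)\big).
\]
The first term on the right is bounded by $C\EE$ thanks to \eqref{average}, and the second thanks to \eqref{test}. Using \eqref{resolvent} again, we get $|q-q^0|\le C\EE$. The formula for $\nabla_v\Psi$ now gives (b).

\medskip
\emph{Step 3. Proof of (c).} Let $\theta=\min\Lambda/U^0\ge c_1\kappa^2$. If $\theta<1$, then at a point where the minimum is reached,
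\[
\theta U^0=\Lambda\ge G(\theta U^0)\ge\big(\theta+c\theta(1-\theta)\big)U^0-C\e_0 .
\]
Hence $1-\theta\le C\e_0\le r$ for $\e_0$ small. In all cases $\Lambda\ge(1-r)U^0$. As $G$ is nondecreasing, $\Lambda\ge G^j((1-r)U^0)$ for all $j$. Letting $j\to\infty$ gives $\Lambda\ge U$, and (c) follows.
\end{proof}

\subsubsection{Upper bound on the value of waiting}

\begin{proof}[Proof of Theorem \ref{upper}]
In view of Proposition \ref{jensen}, it remains to bound the cost of an arbitrary strategy from below. By \eqref{abound}, the triple $(V_t,\xi_t,\eta_t)$ lies in $\mathcal O$ for $t\le\rho$.

\medskip
\emph{Step 1. The cost of delay.} On $\Omega_0$, consider the triple at $t=\infty$. The identities \eqref{identity} give $S_\infty=(a-\delta_\infty)e^{-\Lambda_\infty}$ and $\Lambda_\infty\ge G(\Lambda_\infty)$. By Proposition \ref{Psi}(c),
\[
\|Z_\infty\|_1=\|s\|_1-\la a,e^{-\Lambda_\infty}\ra+\la\delta_\infty,e^{-\Lambda_\infty}\ra
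\ge\Psi(V_\rho,\xi_\rho,\eta_\rho)+c\sum_xV_\rho(x)\Lambda_{\tau_x}(x).
\]
The last expression is $O(N)$ on the whole probability space. The inequality therefore holds in expectation, up to an error $CN\PP(\Omega_0^c)$.

\medskip
\emph{Step 2. The gain from information.} For $t\le\rho$, let
\[
Y_t=\Psi(V_t,\xi_t,\eta_t)-\Psi(V_t,0,0),
\]
so that $Y_0=0$. We apply the chain rule between jumps, and Taylor's formula at each infection or removal. The motion of $(\xi,\eta)$ contributes the stochastic integral of the bounded predictable process $\nabla_{\xi,\eta}\Psi(V_{t-},\xi_{t-},\eta_{t-})$, which has mean zero. It also contributes at most $2N$ remainders, each of size $O(1/N)$. By Proposition \ref{Psi}(b), the vaccination of $x$ changes $Y$ by at most $C\EE_{\tau_x}(x)$. All the segments used here lie in $\mathcal O$ by convexity. Thus
\[
\E Y_\rho\ge-C-C\,\E\sum_xV_\rho(x)\EE_{\tau_x}(x).
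\]
Since $\Psi(V_\rho,0,0)\ge\Ds$, the two steps together give
\begin{equation}\label{key}
\E\|Z_\infty\|_1\ge\Ds-C-CN\PP(\Omega_0^c)-\sum_x\E\Big[V_\rho(x)\big(C\EE_{\tau_x}(x)-c\Lambda_{\tau_x}(x)\big)_+\Big].
\end{equation}
For an initial strategy the sum vanishes, because $\EE_0=0$. By Lemma \ref{good}, we obtain $\Din\ge\Ds-C$ under A.2.

\medskip
\emph{Step 3. Comparing the gain with the cost.} Let $j\ge1$ and $0<\gamma\le1$. Put
\[
\theta_*=(N\gamma^2)^{-1/(2j-1)}\ge1/N,\qquad z=\gamma\theta_*^j=\sqrt{\theta_*/N}.
\]
We claim that
\begin{equation}\label{dyadic}
\E\sup_{t\le\sigma}\big(C\EE_t(x)-\gamma\Theta_t^j\big)_+\le C'z .
\end{equation}
By \eqref{moment}, the times at which $\Theta_t<\theta_*$ contribute $O(z)$. For the times at which $2^l\theta_*\le\Theta_t<2^{l+1}\theta_*$, we use \eqref{moment} and the inequality $(u-u')_+\le u^4/u'^3$ for $u\ge0$, $u'>0$. Their contribution is at most a constant times
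\[
\frac{(2^{l+1}\theta_*/N)^2}{(2^{lj}z)^3}\le4\cdot2^{-l}z .
\]
Summing over $l\ge0$ proves \eqref{dyadic}.

If $\bmin>0$, we use $\Lambda_t\ge\bmin\Theta_t$ and apply \eqref{dyadic} with $j=1$ and $\gamma=c\bmin$. The sum in \eqref{key} is then at most $CNz\le C/\bmin$. Under A.2, Lemma \ref{exposure} also allows us to take $j=m$ and $\gamma=c$. The sum is then at most $CN^{(m-1)/(2m-1)}$. Combining these bounds with Lemma \ref{good} proves both parts of the theorem.
\end{proof}

\subsection{Populations in which waiting pays}

Both lower bounds use two identical chains of age classes, which start from the initial cases. The stock suffices to vaccinate the last class of one chain.

Fix $m\ge2$ and an integer $M$, and put
\[
\alpha=\frac1{20},\qquad N=(6m-3)M,\qquad K=M,\qquad\mu\equiv1,\qquad0\le\e\le\frac\alpha{6m-3}.
\]
The class $X_0$ has $n\le M$ individuals. The classes $X_j^+$ and $X_j^-$ have $3M$ individuals each for $1\le j<m$, and $M$ each for $j=m$. Let $X_j=X_j^+\cup X_j^-$ and
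\[
A(x,y)=\frac{\beta(x,y)}N=\frac{\e+\lambda(x,y)}M,\qquad
\lambda=\begin{cases}
\alpha&\text{on }(X_0\cup X_1)\times X_0,\\
\alpha&\text{on }X_j^+\times X_{j-1}^+\text{ and }X_j^-\times X_{j-1}^-,\ 2\le j\le m,\\
2&\text{on }X_m\times X_m,\\
0&\text{elsewhere.}
\end{cases}
\]
Then $\bmin=(6m-3)\e$ can take any value in $[0,1/20]$. If $n=M$, assumptions A.1 and A.2 hold with $\kappa$ depending only on $m$. If $\e>0$, assumptions A.1 and A.3 hold with $\kappa$ depending on $m$ and $\e$, since the block $X_m\times X_m$ has spectral radius at least $2$ after any allocation.

\begin{lem}\label{tie}
Suppose that $n=M$ or $\e>0$. The allocations $v^\pm=\mathbf1_{X_m^\pm}$ both attain $\Ds$, and $\Ds\ge3M/4$. They have the same exposure $U$, which is constant on each $X_j$.
\end{lem}

\begin{proof}
Let $v\in\Vs$, $s=S_0-v$ and $r=\frac2M\sum_{X_m}s\in[2,4]$. Since $1-e^{-3/2}>3/4$, the vector $\frac{3r}4\mathbf1_{X_m}$ is a subsolution. On $X_m$ we thus have $U\ge3r/4$ and $1-e^{-U}>3/4$. This gives $w\ge3M/4$, and also $\nabla_sw>3/4$ on $X_m$ by \eqref{gradw}.

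The entries of $A^T(se^{-U})$ are at most
\[
\alpha+\max\{6\alpha,\,re^{-3r/4}\}\le\alpha+2e^{-3/2}<\tfrac12 .
\]
As $q=A^T(se^{-U}(1+q))$, we get $q\le1$. Outside $X_m$ we have $U\le4\alpha$, hence $\nabla_sw\le8\alpha=2/5$. It follows that every minimizer has mass $M$ and is supported in $X_m$.

For $v=\frac12\mathbf1_{X_m}$, the vector $U$ is constant on each $X_j$ by symmetry. The columns of $A$ indexed by $X_m$ are all equal. Hence the same $U$ solves \eqref{final} for every $v$ of mass $M$ supported in $X_m$. By the uniqueness in Lemma \ref{stable}, all these allocations have exposure $U$, and so they have the same cost.
\end{proof}

\subsubsection{A positive fraction of initial cases}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $n=M$. In this proof the constants depend only on $m$. We let the epidemic run without vaccination for $\ell\le M/2$ events, an event being an infection or a removal. After $l\le\ell$ events, in the state $(S,I,Z)$, put
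\[
s^\pm=S(1-v^\pm),\qquad Y_l^\pm=\|Z\|_1+w(s^\pm,I).
\]
Then $Y_0^\pm=\Ds$ by Lemma \ref{tie}. After the last event we choose the sign for which $Y_\ell^\pm$ is smaller, and we vaccinate all susceptibles of the corresponding class $X_m^\pm$. By the strong Markov property and Proposition \ref{jensen},
\begin{equation}\label{minY}
\Dad\le\E\min\{Y_\ell^+,Y_\ell^-\}.
\end{equation}
During these events, at least $M/2$ initial cases remain infectious, and each $X_j^\pm$ with $j<m$ keeps at least $2M$ susceptibles. As in Lemma \ref{regular}, the pairs $(s^\pm,I)$ and their convex combinations are regular. Denote their vectors by $p^\pm,q^\pm$. The total rate of events lies between $M/2$ and $CM$.

\medskip
\emph{Step 1. The drift.} By \eqref{gradw}, the infection of $x\notin X_m^\pm$ changes $Y^\pm$ by $p^\pm(x)+O(1/N)$, and the removal of $y$ changes it by $-q^\pm(y)+O(1/N)$. An infection in $X_m^\pm$ changes it by $O(1)$. The first two main terms cancel on average, since Lemma \ref{deriv} gives
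\[
\la s^\pm p^\pm,AI\ra-\la q^\pm,I\ra=0 .
\]
Let $z_j$ be the expected number of infections in $X_j$ among the $\ell$ events. The Doob decomposition $Y^\pm_l=\Ds+L^\pm_l+H^\pm_l$, where $L^\pm$ is a martingale starting at $0$, then satisfies
\[
\E|H_\ell^\pm|\le C(1+z_m).
\]
For $j\ge2$, each event is an infection in $X_j$ with probability at most $C(\e+(z_{j-1}+z_j)/N)$. If $\ell/N$ is below a small constant, this gives $z_j\le C\ell(\e+z_{j-1}/N)$. Starting from $z_1\le\ell$, we obtain
\[
z_m\le C\big(\e\ell+\ell^m/N^{m-1}\big).
\]

\medskip
\emph{Step 2. The fluctuations.} At $l=0$ the vectors $p^\pm,q^\pm$ are constant on each age class. Let $d_j=q^+(X_j^-)-q^+(X_j^+)$. The equation $q^+=A^T(s^+p^+)$ and Lemma \ref{tie} give
\[
d_{m-1}=\alpha\,p^+(X_m^-),\qquad d_j=3\alpha\,e^{-U(X_{j+1})}d_{j+1}\quad(1\le j<m-1).
\]
Hence $d_1\ge c$. By the symmetry between the two chains, $p^+-p^-$ equals $e^{-U}d_1$ on $X_1^-$ and $-e^{-U}d_1$ on $X_1^+$. By \eqref{diff}, these values move by at most $C\ell/N$ during the $\ell$ events.

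Suppose that $\ell/N$ is below a small constant and that $N$ is large. An infection in $X_1^-$ then increases $Y^+-Y^-$ by at least $c$, and an infection in $X_1^+$ decreases it by at least $c$. At each step, both outcomes have conditional probability at least $c$. The martingale $L=L^+-L^-$ therefore has bounded increments with conditional variances at least $c$. It follows that $\E L_\ell^2\ge c\ell$ and $\E L_\ell^4\le C\ell^2$. H\"older's inequality $\E L_\ell^2\le(\E|L_\ell|)^{2/3}(\E L_\ell^4)^{1/3}$ now gives $\E|L_\ell|\ge c\sqrt\ell$.

\medskip
\emph{Step 3. Conclusion.} We have $\E\min\{L_\ell^+,L_\ell^-\}=-\frac12\E|L_\ell|$, and $\Din\ge\Ds-C$ by Theorem \ref{upper}. With \eqref{minY}, this yields
\[
\Gap\ge c\sqrt\ell-C\big(1+\e\ell+\ell^m/N^{m-1}\big).
\]
Choose $\ell=\lfloor\theta\omega^2\rfloor\le\theta N$, where $\theta\in(0,1)$ is a small constant. Since $\e\omega\le1$ and $\omega^{2m-1}\le N^{m-1}$, we get
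\[
\Gap\ge(c\sqrt\theta-2C\theta)\,\omega-c-C .
\]
The coefficient of $\omega$ is positive for $\theta$ small, which proves the theorem.
\end{proof}

\subsubsection{Few initial cases}

We now take $m=2$, so that $N=9M$. Given $s\le S_0$, consider the branching process in which an individual of type $y$ dies at rate $1$ and gives birth to type $x$ at rate $s(x)A(x,y)$. Its survival probabilities $\pi_s$ form the largest nonnegative solution of
\begin{equation}\label{survival}
\pi_s=\chi\big(A^T(s\pi_s)\big),\qquad\chi(u)=\frac u{1+u}.
\end{equation}
We need a version with an error term of the classical branching approximation; see for instance \cite{BC}.

\begin{lem}\label{branching}
Fix $\e>0$. Uniformly over states with $s\le S_0$, $\sum_{X_2}s\ge M-1$ and $\|i\|_1\le1+\log N$,
\[
\widehat w(s,i)=\Big(1-\prod_y(1-\pi_s(y))^{i(y)}\Big)w(s,i)+O(N^{7/8}).
\]
\end{lem}

\begin{proof}
Whenever $\sum_{X_2}s\ge3M/4$, the spectral radius of $A\diag(s)$ is at least $3/2$. By the proof of Lemma \ref{regular}, the corresponding pairs form a convex regular family. They also satisfy $\pi_s\ge c$.

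Run the branching process until its size is $0$ or $n_1=\lceil N^{1/8}\rceil$. Weight its individuals by the Perron vector of $A^T\diag(s)$, normalized to have entries in $[c,1]$. Each jump increases the total weight by at least $c$ in conditional mean. The expected number of jumps is thus at most $Cn_1$, and more than $N^{1/4}$ jumps occur with probability $O(N^{-1/8})$.

Now compare the jump chains of the epidemic and of the branching process, recording only the class counts. If they agree for $j$ jumps, their next transition laws differ by $O(j/N)$. They can therefore be coupled for $N^{1/4}$ jumps, except with probability $O(N^{-1/2})$. The branching process dies out from size $n_1$ with probability at most $e^{-cn_1}$.

Consequently, outside an event of probability $O(N^{-1/8})$, the epidemic either ends or reaches $n_1$ infectious individuals within $N^{1/4}$ events. The probability of the second outcome is the prefactor in the statement, up to $O(N^{-1/8})$. In the state $(s',i')$ then reached, Theorem \ref{upper}(ii) with $K=0$, applied to the remaining susceptible and infectious individuals, gives $\widehat w(s',i')=w(s',i')+O(1)$. Finally, $w(s',i')=w(s,i)+O(N^{1/4})$ by \eqref{gradw}. As there are at most $N$ infections in all cases, the lemma follows.
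\end{proof}

\begin{proof}[Proof of Theorem \ref{seeds}]
\emph{Step 1. The best chance of extinction for an initial strategy.} Put $s_j^\pm=\frac1M\sum_{X_j^\pm}s$. Let $f$ be the value of $A^T(s\pi_s)$ on $X_0$, so that the progeny of an initial case dies out with probability $1/(1+f)$. Equation \eqref{survival} reduces to a system on the age classes that does not involve $N$ or $n$. We consider it on the compact set
\[
s_1^\pm\in[2,3],\qquad s_2^\pm\in[0,1],\qquad s_2^++s_2^-\ge3/4 .
\]
For $\e=0$ the system is triangular. Its solution on $X_2$ and on $X_1^\pm$ is
\[
\pi_2=1-\frac1{2(s_2^++s_2^-)}\ge\frac13,\qquad\pi_1^\pm=\chi(\alpha s_2^\pm\pi_2),
\qquad\text{and}\qquad f=\alpha(s_1^+\pi_1^++s_1^-\pi_1^-).
\]
This is the only solution with $\pi_2>0$. It is nondegenerate, because the only nonzero eigenvalue of the linearized right-hand side of \eqref{survival} is $1-\pi_2$. For $\e>0$ we still have $\pi_2\ge1/3$, by monotonicity. By compactness and the implicit function theorem, the survival probabilities and $f$ converge in $C^2$ to the expressions above as $\e\to0$.

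At $\e=0$, for any choices of signs,
\[
\frac{\partial f}{\partial s_1^\pm}\le\alpha^2\pi_2<\frac{2\alpha^2\pi_2}{(1+\alpha)^2}\le\frac{\partial f}{\partial s_2^\pm}.
\]
On the segment $s_1^\pm=3$, $(s_2^+,s_2^-)=(u,1-u)$, we have
\[
f=3\alpha\big(\chi(\alpha u/2)+\chi(\alpha(1-u)/2)\big),
\]
whose second derivative is negative. These strict inequalities persist for small $\e>0$. The first shows that $f$ is minimized over $\Vs$ by placing all doses in $X_2$. The second, with symmetry, shows that it is minimized at $v^\pm$.

Let $f_*$ be this minimum. Let $\pi_*$ be the survival probability of an individual of $X_1^+$ under $v^+$. As $\e\to0$, we have $f_*\to3\alpha\chi(\alpha/2)>0$ and $\pi_*\to0$. We can therefore fix $\e>0$ so small that, in addition,
\[
\Gamma:=\frac{1+f_*+6(\alpha+\e)(1-\pi_*)}{1+6\alpha+8\e}>1 .
\]
For $n\le\log N$, Lemma \ref{branching} gives
\begin{equation}\label{static}
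\Din\ge\big(1-(1+f_*)^{-n}\big)\Ds-CN^{7/8}.
\end{equation}

\medskip
\emph{Step 2. Waiting for one event.} If the first event is an infection in $X_1^-$, we vaccinate $X_2^-$. Otherwise we vaccinate the susceptibles of $X_2^+$. The resulting state differs from one of the states $(S_0-v^\pm,I_0)$ by one individual. Its value of $w$ is thus $\Ds+O(1)$ by Lemma \ref{tie}, and its survival probabilities are those of $v^\pm$ up to $O(1/N)$.

Put $\Sigma=1+6\alpha+8\e$. With probability $1/\Sigma$ the event is a removal, and the product in Lemma \ref{branching} equals $(1+f_*)^{-(n-1)}$. With probability $6(\alpha+\e)/\Sigma$ it is an infection in $X_1$, and the product equals $(1-\pi_*)(1+f_*)^{-n}+O(n/N)$. In the remaining case the product is nonnegative. Hence
\[
\Dad\le\big(1-\Gamma(1+f_*)^{-n}\big)\Ds+CN^{7/8}.
\]
Subtracting this from \eqref{static} and using $\Ds\ge3M/4=N/12$, we obtain
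\[
\Gap\ge\frac{\Gamma-1}{12}\,N(1+f_*)^{-n}-CN^{7/8}.
\]
If $n\le c\log N$ with $c$ small, then $(1+f_*)^{-n}\ge N^{-1/16}$. The first term dominates for large $N$, which proves the theorem.
\end{proof}

\end{document}
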